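# EXPONENTIALLY LONG LIFT-AND-PROJECT REFUTATIONS OF A SINGLE 0-1 EQUATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an equation in $n$ zero-one variables, with coefficients of $O(n^2)$ binary digits, which one Chvátal–Gomory rounding proves unsolvable. Every refutation of it by Blair's two rules, or even by semidefinite Lovász–Schrijver cuts, takes $2^{\Omega(n^{1/7})}$ steps. The deduced inequalities may have arbitrary real coefficients and may be reused freely. We also prove a bound of $2^{n^{1/50}}$ for almost all knapsack equations with weights in $\{1,\dots,M\}$, $M\ge 2^n$, and right-hand side between $nM/8$ and $3nM/8$.

A *knapsack equation* is an equation

$$\text{(E)}\qquad E(x)=a_1x_1+\cdots+a_nx_n-b=0$$

to be solved in zeros and ones. We ask how many inequalities must be deduced to show that (E) has no solution. Inequalities are written $f\ge0$, where $f$ is an affine function with coefficient vector $\nabla f$. A *literal* is one of the functions $x_j$, $1-x_j$.

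Blair [3] proved that two rules yield every valid inequality. One is linear deduction. The other, his nameless rule, applies to $f\ge0$ and $g\ge0$ when $f-g$ depends on a single variable $x_j$. It yields the inequality that agrees with the first when $x_j=0$ and with the second when $x_j=1$. Together these rules give the lift-and-project cuts of [1]. Our lower bounds hold for a stronger rule, the semidefinite cut of Lovász and Schrijver [13].

*Matrix rule.* From (E) and $f_1,\dots,f_{t-1}\ge0$ we may deduce $f_t\ge0$ if there is a polynomial identity

$$\text{(M)}\qquad f_t=\sum_{i<t}\sum_{\xi}\theta_{i\xi}\,\xi f_i+\sum_l q_l^2+pE+\sum_j\gamma_j(x_j^2-x_j).$$

Here $\xi$ ranges over the literals, $\theta_{i\xi}\ge0$, the $\gamma_j$ are real, and $p$ and the $q_l$ are affine.

A *refutation of length $L$* is a sequence $f_1,\dots,f_L=-1$ obtained by this rule. Modulo the polynomials $x_j^2-x_j$, every literal is a square and the conclusion of the nameless rule is $(1-x_j)f+x_jg$. Also $f=x_1f+(1-x_1)f$. Thus each of Blair's steps is a step of (M). Replacing variables by other variables, or by $0$ or $1$, turns a refutation into a refutation of the resulting equation.

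The rounding rule of Chvátal [5] passes from $c\cdot x\ge d$, with $c$ integral, to $c\cdot x\ge\lceil d\rceil$. For even $n$, one rounding and one linear deduction refute

$$\text{(J)}\qquad x_1+\cdots+x_n=n/2+2^{-n^2}.$$

THEOREM 1. *Let $n$ be even and sufficiently large, and suppose that*

$$\sum_j|a_j-1|+|b-n/2|\le2^{-n^2}.$$

*Then every refutation of* (E) *has length greater than $2^{n^{1/7}/10}$.*

So replacing a single rounding in a refutation by lift-and-project or semidefinite cuts can have an exponential cost. For the problem of minimizing $\sum x_j$ subject to $\sum x_j\ge n/2+2^{-n^2}$, exponentially many such cuts are needed to raise the linear programming bound by any amount at all. Among equations with large weights, hard ones are the rule.

THEOREM 2. *Let $M\ge2^n$, and choose $a_1,\dots,a_n$ independently and uniformly from $\{1,\dots,M\}$. With probability tending to one as $n\to\infty$, there is no real $b\in[nM/8,\,3nM/8]$ for which* (E) *has a refutation of length at most $2^{n^{1/50}}$.*

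For nonintegral $b$ these equations are again refuted by one rounding. If $M\ge4^n$, almost all integers $b$ in the interval also give unsolvable equations, since there are at most $2^n$ subset sums.

*Proof of Theorem 1.* Put $k=\lceil n^{1/7}/10\rceil$ and suppose there is a refutation of length at most $L=2^k$. By repeating its last line we make the length exactly $L$. Setting equally many variables to $0$ and to $1$ preserves the hypothesis, so we may assume that

$$n=2\cdot10^6k^7.$$

Throughout, $k$ is sufficiently large. Put

$$s=100k^3,\qquad h=2\cdot10^4k^5,\qquad \delta=2^{-n^2/2}.$$

A 0-1 point is *balanced* if half of its coordinates are $1$. At every balanced point $|E|\le\delta^2$.

Subtracting a multiple of $E$ from $f_t$ changes only the terms $pE$ in (M). We take the multiple to be a median of the ratios $(\nabla f_t)_j/a_j$. We may therefore assume that each $c_t=\nabla f_t$ has at least $n/2$ nonnegative and at least $n/2$ nonpositive coordinates.

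The plan is to find many balanced points at which the same inequality is the first to fail. The earlier inequalities will lie near a space of small dimension, apart from a few coefficients each. This lets us move the points onto the hyperplane $E=0$ in directions that can be rerouted around any few coordinates. We then show that the matrix rule cannot detect the move.

We write $A\lesssim B$ for $A\le n^{Cn}B$, with $C$ an absolute constant. Note that $n^{Cn}\delta\to0$ for every fixed $C$. A *flat* is an affine subspace, and a set *spans* its affine hull. By Cramer's rule, if $z$ is a linear combination of vectors with entries $0,\pm1$, the coefficients can be chosen with absolute sum $\lesssim\|z\|_\infty$. Hence, if a set $W$ of 0-1 points spans the flat $F$ and $g$ is affine, then

$$\text{(C)}\qquad |\nabla g\cdot z|\lesssim\|z\|_\infty\max_W|g|\quad\text{for every } z \text{ parallel to } F.$$

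In particular, $|g|\lesssim\max_W|g|$ at all 0-1 points of $F$.

LEMMA 1. *Let $X\subseteq\{0,1\}^m$ and $|X|\ge2^{m-D}$. Some $Y\subseteq X$ with $|Y|\ge2^{m-6D}$ spans a flat $F$ of codimension at most $6D$, and has at most $(4/7)^i|Y|$ points in each subflat of codimension $i$ in $F$.*

*Proof of lemma.* Choose a flat $F$, of codimension $r$ say, to maximize $|X\cap F|(7/4)^r$, and put $Y=X\cap F$. Maximality gives the assertion about subflats, and hence $Y$ spans $F$. A point of $F$ is determined by some fixed $m-r$ of its coordinates, so $|Y|\le2^{m-r}$. Comparison with the whole space gives

$$2^{m-D}\le|Y|(7/4)^r\le2^m(7/8)^r.$$

The bounds follow from $(8/7)^6>2$ and $(7/4)^6<32$. Q.E.D.

LEMMA 2. *The coordinates can be divided into $2k$ blocks of equal size with the following property. If $c$ is a linear combination of at most $12k+1$ of the $c_t$, and $J$ is a block, then at most $s$ coordinates of $c$ exceed $\|c|_J\|_\infty$ in absolute value.*

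*Proof of lemma.* Put $q=12k+1$. For each such $c$ and each real $\theta$, consider the set of coordinates at which $c$ exceeds $\theta$. Once the $q$ vectors are chosen, these sets are cut by halfspaces from a list of $n$ points of $\mathbb R^q$. By the Sauer–Shelah lemma there are at most $(n+1)^{q+1}$ of them. Altogether there are at most $L^q(n+1)^{q+1}\le2^{24k^2+3k}$ sets.

Choose the blocks at random. A given set with more than $s/2$ elements misses a given block with probability at most $(1-\frac1{2k})^{s/2}\le e^{-25k^2}$. So for some choice, every such set meets every block. Apply this to $c$ and $-c$ with $\theta=\|c|_J\|_\infty$. Q.E.D.

LEMMA 3. *There are an index $\tau$, a set $Z$ of at least $2^{n-24k^2-1}$ balanced points, and a subspace $\Lambda\subseteq\mathbb R^n$ of dimension less than $25k^2$ such that:*

(i) *$f_\tau<0$ on $Z$, and $c_\tau\in\Lambda$;*

(ii) *for $t<\tau$ we have $f_t\ge0$ on $Z$, and there are $\lambda_t\in\Lambda$ and a set $B_t$ of at most $s$ coordinates with*

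$$\rho_t:=\max_{j\notin B_t}|c_{tj}-\lambda_{tj}|\lesssim\min_Zf_t.$$

*Proof of lemma.* Let $J_1,\dots,J_{2k}$ be the blocks of Lemma 2. Their common size $m$ is even. In each block start with all balanced points of $\{0,1\}^m$. There are at least $2^m/(m+1)\ge L\,2^{m-2k}$ of them.

For $t=1,2,\dots$, select in each block $J_p$ the set $A_p$ of the $2^{m-2k}$ remaining points $y$ with the least values of $c_t|_{J_p}\cdot y$. If $f_t<0$ throughout $\prod A_p$, stop and put $\tau=t$. Otherwise discard the selected points. In that case $f_t\ge0$ somewhere on $\prod A_p$, and hence everywhere on the product of the remaining sets. Since $f_L=-1$, the process stops.

Apply Lemma 1 to each final $A_p$, obtaining a set $Y_p$ that spans a flat $F_p$ of codimension at most $12k$. The product $Y=\prod Y_p$ has at least $2^{n-24k^2}$ points. On it $f_\tau<0$, and $f_t\ge0$ for all $t<\tau$.

Call $y\in Y_p$ *high for $t$* if the points $y'\in Y_p$ with $c_t|_{J_p}\cdot y'\le c_t|_{J_p}\cdot y$ span $F_p$. The points that are not high lie in one proper subflat, so they make up at most $4/7$ of $Y_p$. Let $Z$ consist of the points of $Y$ that have, for every $t<\tau$, some block that is high for $t$. The fraction of $Y$ omitted is at most $L(4/7)^{2k}<1/2$.

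Fix $t<\tau$ and let $v\in Z$ attain $\mu_t=\min_Zf_t$. Assign $t$ to a block $p$ in which $v$ is high for $t$. As a function of that block, with the other blocks fixed as in $v$, $f_t$ lies between $0$ and $\mu_t$ on a set spanning $F_p$. Write

$$c_t|_{J_p}=c_t'+c_t'',$$

with $c_t'$ parallel and $c_t''$ orthogonal to $F_p$. Taking $z=c_t'$ in (C) gives $\|c_t'\|_\infty\lesssim\mu_t$.

Let $\eta>0$. The vectors $c_t''/(\mu_t+\eta)$, for the $t$ assigned to $p$, generate a space of dimension at most $12k$. Choose among them a basis of greatest volume. Each of the vectors is then a combination of the basis vectors with coefficients $\theta_i\in[-1,1]$. With $i$ ranging over the indices of this basis, consider

$$c_t-\sum_i\theta_i\frac{\mu_t+\eta}{\mu_i+\eta}\,c_i.$$

On $J_p$ the orthogonal parts cancel, so the coordinates there have absolute value $\lesssim\mu_t+\eta$. By Lemma 2 the same bound holds outside a set $B_t$ of at most $s$ coordinates.

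Along some sequence $\eta\to0$, all the basis indices and all the sets $B_t$ stay the same. Let $\Lambda$ be generated by $c_\tau$ and the $c_i$ whose indices occur in the bases. Then $\dim\Lambda\le24k^2+1$. On the coordinates outside $B_t$, the distance from $c_t$ to $\Lambda$ is $\lesssim\mu_t$, and we let $\lambda_t$ attain it. Q.E.D.

Put $\lambda_\tau=c_\tau$, $B_\tau=\emptyset$ and $\rho_\tau=0$. We next construct the directions in which points will be moved. Call a set of vectors *$l$-evasive* if, for any set of at most $l$ coordinates, it has a member vanishing on all of them.

LEMMA 4. *Let $U$ be convex and $rl$-evasive, and let $T$ be a subspace of codimension less than $r$. Then the intersection of $U$ with some translate of $T$ is $l$-evasive.*

*Proof of lemma.* For each set $B$ of at most $l$ coordinates, project the members of $U$ that vanish on $B$ into $\mathbb R^n/T$. Any $r$ of the resulting convex sets have a common point. By Helly's theorem they all do. Q.E.D.

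Let $\Delta=\{u\ge0:a\cdot u=1\}$. Its members satisfy $\|u\|_1\le2$. A *class* is an $h$-evasive set of the form $\Delta\cap(u+\Lambda^\perp)$. For $\lambda\in\Lambda$, the product $\lambda\cdot u$ is constant on a class $U$, and we denote it by $\lambda(U)$.

Fix $t\le\tau$. Since $n/2-s>25k^2h$, the members of $\Delta$ supported on $\{j\notin B_t:c_{tj}\ge0\}$ form a $25k^2h$-evasive convex set. By Lemma 4 one of them belongs to a class $U$, and for this class $\lambda_t(U)\ge-2\rho_t$. Likewise some class has $\lambda_t(U)\le2\rho_t$. Thus classes exist. Let $\omega_t\ge0$ be the supremum of $\lambda_t(U)-\lambda_t(U')$ over all pairs of classes. It is finite, and we have shown that

$$\text{(B)}\qquad|\lambda_t(U)|\le\omega_t+2\rho_t\quad\text{for every class }U.$$

Moving a 0-1 point violates the equations $x_j^2=x_j$. The next lemma supplies a correction.

LEMMA 5. *Every set of at least $2^{n-25k^2}$ points of $\{0,1\}^n$ has a subset $W$, spanning a flat $F$ of codimension at most $150k^2$, for which the following hold with $\|g\|=\max_W|g|$.*

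(i) *If a literal $\xi$ does not vanish identically on $W$, then $W\cap\{\xi=1\}$ spans $F\cap\{\xi=1\}$.*

(ii) *There is a set $I$ of at most $300k^2$ coordinates, including all those constant on $W$, such that each $j\notin I$ has a symmetric bilinear form $\beta_j$ on affine functions with*

$$\beta_j(1,g)=0,\qquad\beta_j(x_j,x_j)=1,\qquad\beta_j(x_i,x_i)=0\ \ (i\ne j),\qquad|\beta_j(g,g')|\lesssim\|g\|\,\|g'\|.$$

*Proof of lemma.* Take $W$ from Lemma 1. If $\xi$ is constant on $W$, (i) is immediate. Otherwise at most $4/7$ of $W$ has $\xi=0$, so at least $3/7$ has $\xi=1$. Since $3/7>(4/7)^2$, these points span a flat of codimension one in $F$. This proves (i).

Let $T$ be the subspace parallel to $F$. Let $\mathcal D$ be the space of vectors $D$ with $\sum_jD_jz_jz_j'=0$ for all $z,z'\in T$. The diagonal matrix of such a vector maps $T$ into $T^\perp$, so its rank is at most $2\operatorname{codim}T\le300k^2$. Let $I$ be the union of the supports of the members of $\mathcal D$. It is the support of a generic member, so $|I|\le300k^2$. If $x_j$ is constant on $W$, the unit vector $e_j$ is in $\mathcal D$, and so $j\in I$.

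For $j\notin I$ we have $e_j\in\mathcal D^\perp$. This space is generated by the coordinatewise products $z\circ z'$, where $z,z'$ are differences of points of $W$. These products have entries $0,\pm1$. Hence $e_j=\sum\gamma_{zz'}\,z\circ z'$ with $\sum|\gamma_{zz'}|\lesssim1$, and we may take $\gamma_{zz'}=\gamma_{z'z}$. Put

$$\beta_j(g,g')=\sum\gamma_{zz'}(\nabla g\cdot z)(\nabla g'\cdot z').$$

This form has the stated properties. Q.E.D.

Now put $Z_0=Z$. For $1\le t\le\tau$, let $X_t$ consist of the $2^{n-25k^2}$ points of $Z_{t-1}$ with the least values of $f_t$, and put $Z_t=Z_{t-1}\setminus X_t$. Since $L\,2^{n-25k^2}<|Z|$, no $Z_t$ is empty. Define

$$m_t=\min_{Z_t}f_t,\qquad\delta_t=\Big(1-\frac t{2L}\Big)\delta.$$

Then $f_t\le m_t$ on $X_t$. For $t<\tau$, Lemma 3 gives $m_t\ge0$ and $\rho_t\lesssim m_t$.

LEMMA 6. *For $1\le t\le\tau$ we have $m_t\ge\delta_t\omega_t$.*

*Proof of lemma.* Assume the assertion for all $i<t$. We construct a linear functional on quadratic polynomials that is nonnegative on each term on the right of (M). The constants implied by $\lesssim$ do not depend on $t$.

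Apply Lemma 5 to $X_t$, and let $T$ be the subspace parallel to $F$. Take any two classes $U,U'$. Since $h\ge151k^2\cdot101k^3$, Lemma 4 gives $101k^3$-evasive subsets $V\subseteq U$ and $V'\subseteq U'$, each contained in a translate of $T$. Choose $u\in V$ and $u'\in V'$ vanishing on $I\cup B_t$. Put

$$\sigma=\delta_t+\frac{\delta}{4L},\qquad\Phi(x)=x-E(x)u-\sigma(u-u').$$

Write $\tilde g$ for the affine function $g(\Phi(x))$. Since $a\cdot u=a\cdot u'=1$, we have $\tilde E=0$. Also $\tilde x_j=x_j+\phi_j$, where $\|\phi_j\|\lesssim\delta$, and $\phi_j=0$ for $j\in I$.

Let $\beta=\sum_{j\notin I}y_j\beta_j$, with numbers $y_j$ still to be chosen. Define

$$\mathcal L(g_1g_2)=\operatorname{avg}_W(\tilde g_1\tilde g_2)+\beta(\tilde g_1,\tilde g_2).$$

The right side is symmetric and bilinear in the affine functions $g_1,g_2$, so it defines a linear functional on polynomials of degree at most two. For affine $g$ we have $\mathcal L(g)=\operatorname{avg}_W\tilde g$ and $\mathcal L(gE)=0$. Moreover,

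$$\mathcal L(x_j^2-x_j)=\operatorname{avg}_W\big(\phi_j(2x_j-1+\phi_j)\big)+\beta(x_j,x_j)+\beta(\phi_j,2x_j+\phi_j).$$

For $j\in I$ this is zero. Requiring it to be zero for $j\notin I$ gives a linear system $y+Ry=z$ in which all entries of $R$ and $z$ have absolute value $\lesssim\delta$. The system has a solution with $\|y\|_\infty\lesssim\delta$, which we adopt. Then

$$|\beta(g,g')|\lesssim\delta\|g\|\,\|g'\|.$$

Since $\operatorname{avg}_W\tilde q^{\,2}\ge2^{-n}\|\tilde q\|^2$, it follows that $\mathcal L(q^2)\ge0$ for every affine $q$.

It remains to show that $\mathcal L(\xi f_i)\ge0$ when $i<t$ and $\xi$ is $x_j$ or $1-x_j$.

*Case 1.* Suppose $\xi$ vanishes on $W$. Then $j\in I$, so $\|\tilde\xi\|=0$ and $\mathcal L(\xi f_i)=0$.

*Case 2.* Suppose $W_1=W\cap\{\xi=1\}$ is not empty. Put $\mu=\max_{W_1}f_i$. Since $W\subseteq Z_i$, we have $0\le m_i\le f_i\le\mu$ on $W_1$.

If $W=W_1$, put $g=f_i$. Otherwise put $g=f_i+\theta(1-\xi)$, with $\theta$ chosen so that $g$ vanishes at one point of $W\setminus W_1$. That point and $W_1$ together span $F$, by Lemma 5(i). In either event (C) gives $\|g\|\lesssim\mu$. Since $\mathcal L(\xi(1-\xi))=0$, we have $\mathcal L(\xi f_i)=\mathcal L(\xi g)$.

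Choose $v\in V$ vanishing on $B_i\cup\{j\}$. The vector $\nabla g$ agrees with $c_i$ except at $j$, so

$$|\nabla g\cdot v-\lambda_i(U)|\le2\rho_i\lesssim\mu.$$

As $u-v\in T$, (C) gives $|\nabla g\cdot(u-v)|\lesssim\mu$. The same argument applies to $u'$. Therefore

$$|\nabla g\cdot u-\lambda_i(U)|\lesssim\mu,\qquad|\nabla g\cdot u'-\lambda_i(U')|\lesssim\mu.$$

By (B) and the induction hypothesis, $|\lambda_i(U)|\lesssim\mu/\delta$. Since $\|E\|\le\delta^2$, we obtain

$$\tilde g=g-\alpha+\psi,\qquad\text{where }\ \alpha=\sigma\big(\lambda_i(U)-\lambda_i(U')\big)\ \text{ and }\ \|\psi\|\lesssim\delta\mu.$$

We have $\sigma\le(1-\frac1{4L})\delta_i$, so the induction hypothesis also gives

$$|\alpha|\le\sigma\omega_i\le\Big(1-\frac1{4L}\Big)m_i.$$

Consequently $\mathcal L(\xi g)$ differs by an amount $\lesssim\delta\mu$ from

$$\operatorname{avg}_W\big(\xi(g-\alpha)\big)=\frac1{|W|}\sum_{w\in W_1}\big(f_i(w)-\alpha\big)\ge\frac{\mu}{2^n\cdot4L}.$$

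The error is at most this last quantity, so $\mathcal L(\xi f_i)\ge0$. This finishes Case 2.

Applying $\mathcal L$ to (M) now gives

$$0\le\operatorname{avg}_W\tilde f_t\le m_t+\delta^2|c_t\cdot u|-\sigma\,c_t\cdot(u-u').$$

Since $u,u'$ vanish on $B_t$, the numbers $c_t\cdot u$ and $c_t\cdot u'$ are within $2\rho_t$ of $\lambda_t(U)$ and $\lambda_t(U')$. Using (B) and taking the supremum over $U,U'$, we get

$$(\sigma-\delta^2)\,\omega_t\le m_t+8\delta\rho_t.$$

Here $\sigma-\delta^2\ge(1+\frac1{8L})\delta_t$. If $t<\tau$ then $8\delta\rho_t\le m_t/(8L)$, and if $t=\tau$ then $\rho_t=0$. In both cases $m_t\ge\delta_t\omega_t$. Q.E.D.

Lemma 6 gives $m_\tau\ge0$. But $Z_\tau$ is a nonempty subset of $Z$, on which $f_\tau<0$. This contradiction proves Theorem 1. Q.E.D.

*Proof of Theorem 2.* We substitute for the variables so as to obtain an equation covered by Theorem 1. Let $N$ be the least even integer with $N\ge n^{1/7}$, and put $g=5N^2$ and $\eta=2^{-2N^2}$. Write $a_j=\lceil Mw_j\rceil$, with the $w_j$ independent and uniform on $(0,1]$. The *weight* of a set of variables is the sum of its $w_j$. Set aside $4g^2$ disjoint groups of $g$ variables each, which uses $O(n^{6/7})$ variables.

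Modulo $1$, the weights of the $2^g-1$ nonempty subsets of a group are uniform and pairwise independent. By Chebyshev's inequality, they all miss a given arc of length $\eta/2$ with probability at most $2/(\eta(2^g-1))$. Divide the circle into $2/\eta$ such arcs. The probability that some group misses some arc is $O(g^22^{-N^2})$. So, with probability tending to one, both of the following hold:

(i) for every arc of length $\eta$, every group has a nonempty subset whose weight modulo $1$ is in the arc;

(ii) the variables outside the groups have total weight at least $2n/5$.

Assume (i) and (ii), and fix $b$. In each of the first $2g^2$ groups choose a subset with weight in $[\alpha-\eta,\alpha]$ for some integer $\alpha$. Necessarily $1\le\alpha\le g$, so some $2g$ of these subsets share the same $\alpha$. Call them *standard*.

The variables outside the groups have weight at most $1$ each. By (ii) and the assumption on $b$, we can choose a set of them with weight

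$$b/M-\alpha N/2-\alpha z,\qquad\text{where }g+1\le z\le g+2.$$

In each of the last $2g^2$ groups choose a subset with weight in $[z-l-\eta,\,z-l]$ for some integer $l$. Necessarily $1\le l\le g+1$, so some $\alpha$ of these subsets share the same $l$. Together with $l$ standard subsets they have weight $\alpha z$, with error at most $(\alpha+l)\eta$. Set to $1$ the variables in these $\alpha+l$ subsets and those chosen outside the groups.

At least $N$ standard subsets are unused. Replace all variables in the $i$th of them by one new variable $y_i$, for $1\le i\le N$. Set every remaining variable to $0$. After division by $\alpha M$, the equation becomes $\sum a_i'y_i=b'$, with

$$\sum_i|a_i'-1|+|b'-N/2|\le3g\eta+n/M\le2^{-N^2}.$$

By Theorem 1, every refutation of it, and hence every refutation of (E), has length greater than $2^{N^{1/7}/10}$. For large $n$ this exceeds $2^{n^{1/50}}$. Q.E.D.

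The exponent $1/7$ in Theorem 1 cannot be raised above $1/2$.

THEOREM 3. *If $b$ is not an integer, then $x_1+\cdots+x_n=b$ can be refuted by Blair's two rules in $2^{O(\sqrt{n\log n})}$ steps.*

*Proof.* Let $P\subseteq[0,1]^n$ be the polytope defined by the inequalities obtained so far. Call $f\ge0$ a *cut* if, for some $j$, it holds on both $P\cap\{x_j=0\}$ and $P\cap\{x_j=1\}$. For large $R$, the functions $f+Rx_j$ and $f+R(1-x_j)$ are nonnegative at all vertices of $P$. So a cut costs two linear deductions and one use of the nameless rule.

Similarly, if $g\ge0$ on $P$ and $f$ is a cut for the face $P\cap\{g=0\}$, then $f+Rg$ is a cut for $P$ with the same effect on that face. Any sequence of cuts on a face can therefore be carried out on $P$. By induction on $k$, an inequality that holds on $P$ whenever $k$ given variables are integral can be obtained with fewer than $2^k$ cuts.

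Divide the variables into $\lceil n/k\rceil$ groups of size at most $k$. Let $C_i$ be the number of cuts needed, in the worst case, to empty a polytope in the given hyperplane on which all but $i$ group sums are integer constants. Then $C_0=0$.

For $i>0$, let $g$ be one of the remaining sums, and take $l=0,\dots,k$ in turn. Given $g\ge l$, empty the face $g=l$ with $C_{i-1}$ cuts. Then obtain $g\ge l+1$ with fewer than $2^k$ further cuts. Thus $C_i\le(k+1)(C_{i-1}+2^k)$, which gives $C_i\le(k+2)^i2^k$. Take $k=\lceil\sqrt{n\log n}\,\rceil$. Q.E.D.

*Remark 1.* Exponential lower bounds with reuse of inequalities were proved by Dash [8] for lift-and-project cuts, and recently by Sheshadri [15] for the matrix rule. Both bounds remain true when rounding is allowed, so they do not separate these rules from rounding. Pitassi and Segerlind [14] separated the matrix rule from rounding when inequalities may not be reused. Grigoriev, Hirsch and Pasechnik [9] proved lower bounds for $\sum x_j=b$ in static and tree-like systems. Lower bounds on the number of rounds, as in Cook and Dash [7], are at most linear in $n$. In the opposite direction, Hirsch and Kojevnikov [11] showed that rounding polynomially simulates lift-and-project proofs with coefficients written in unary. Equation (J) is a variant of Jeroslow's example [12], and Theorem 2 is a counterpart of Chvátal's theorem [6] that random knapsack problems defeat branch-and-bound.

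*Remark 2.* The product set in Lemma 3 comes from a many-block form of the argument of Turán and Vatan for linear decision lists; see [4]. Lemma 2 is the usual $\varepsilon$-net argument, and Lemma 4 follows the proof of Rado's centerpoint theorem. Discarding a few points at each step is familiar from Haken and Cook [10], and is also used in [15]. The lifting of cuts in Theorem 3 is the device of Blair's two lemmas, in the form given in [2].

*Remark 3.* Our lower bounds depend on exponentially large coefficients in the equation once denominators are cleared, although polynomially many digits suffice. We claim no separation for systems of clauses or other systems with small coefficients. The best exponent for (J), between $1/7$ and $1/2$, is left open.

**REFERENCES**

[1] E. Balas, S. Ceria and G. Cornuéjols, *A lift-and-project cutting plane algorithm for mixed 0-1 programs*, Math. Programming, 58 (1993).

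[2] A. Basu, M. Conforti, M. Di Summa and H. Jiang, *Complexity of branch-and-bound and cutting planes in mixed-integer optimization*, arXiv:2003.05023.

[3] C. Blair, *Two rules for deducing valid inequalities for 0-1 problems*, SIAM J. Appl. Math., 31 (1976).

[4] A. Chattopadhyay, M. Mahajan, N. Mande and N. Saurabh, *Lower bounds for linear decision lists*, arXiv:1901.05911.

[5] V. Chvátal, *Edmonds polytopes and a hierarchy of combinatorial problems*, Discrete Math., 4 (1973).

[6] V. Chvátal, *Hard knapsack problems*, Operations Res., 28 (1980).

[7] W. Cook and S. Dash, *On the matrix-cut rank of polyhedra*, Math. Oper. Res., 26 (2001).

[8] S. Dash, *Exponential lower bounds on the lengths of some classes of branch-and-cut proofs*, Math. Oper. Res., 30 (2005).

[9] D. Grigoriev, E. A. Hirsch and D. V. Pasechnik, *Complexity of semialgebraic proofs*, Moscow Math. J., 2 (2002).

[10] A. Haken and S. A. Cook, *An exponential lower bound for the size of monotone real circuits*, J. Comput. System Sci., 58 (1999).

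[11] E. A. Hirsch and A. Kojevnikov, *Several notes on the power of Gomory–Chvátal cuts*, Ann. Pure Appl. Logic, 141 (2006).

[12] R. G. Jeroslow, *Trivial integer programs unsolvable by branch-and-bound*, Math. Programming, 6 (1974).

[13] L. Lovász and A. Schrijver, *Cones of matrices and set-functions and 0-1 optimization*, SIAM J. Optim., 1 (1991).

[14] T. Pitassi and N. Segerlind, *Exponential lower bounds and integrality gaps for tree-like Lovász–Schrijver procedures*, SIAM J. Comput., 41 (2012).

[15] K. Sheshadri, *Exponential lower bounds for DAG-like Lovász–Schrijver proofs with squares*, arXiv:2607.23471.
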